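# A short convergence proof for economic model predictive control with parameter-varying storage functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Angeli and Strbac proved that economic model predictive control (EMPC) converges to the optimal equilibrium when a strict dissipation inequality, with a parameter-varying storage function, is imposed as a constraint. This note gives a shorter proof in the same setting: continuous data, compact constraint and parameter sets, and a terminal controller that satisfies both the usual terminal conditions and the imposed inequality. The steps already applied and the current prediction are joined into one trajectory. Its economic cost never increases, so summing the dissipation constraints along it proves convergence. The same estimate gives the average performance. It also gives asymptotic stability when the equilibrium is interior to the terminal region and the storage function vanishes at the equilibrium. No rotated optimisation problem, comparison function or Lyapunov theorem is used.

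## 1 Introduction

Economic model predictive control (EMPC) selects its inputs by repeatedly minimising the predicted operating cost of a plant. This cost need not penalise the distance from an equilibrium, so the closed loop need not settle.

Convergence is usually derived from strict dissipativity. A storage function turns the economic cost into a positive definite *rotated* cost, and the rotated value function serves as a Lyapunov function. This method was developed in [4, 2] for terminal equality constraints and in [1] for terminal regions; see [10] for a survey and [9] for a recent treatment of periodic operation. For plants that are not dissipative, convergence can be enforced by additional constraints, such as average constraints [11] or convergence filters [8].

Dong, Angeli and Strbac [5] take the dissipation inequality itself as the additional constraint, and let the optimiser vary the parameters of the storage function. Their main theorem [5, Theorem 11] states that the closed loop converges to the optimal equilibrium. Its proof, the only one we know of, builds a rotated problem, shows that it has the same minimisers as the original one, and establishes a decrease of its value function. Stability and average performance are then obtained by further arguments.

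We follow a single growing trajectory instead, formed by the closed-loop past and the current prediction. At each sampling instant it is prolonged by one step and its last $N$ steps are re-optimised. Neither operation increases its cost. The device is borrowed from rollout algorithms, where a complete trajectory of non-increasing cost is maintained (see the fortified rollout in Bertsekas [3]). Summing a strict dissipation inequality along a trajectory of bounded cost is the standard turnpike argument, as in Grüne [6]. Our contribution is to show that these two observations suffice for the closed-loop results of [5]. Under the continuity, compactness and terminal assumptions of that paper, we obtain the following.

- Convergence [5, Theorem 11] follows from one telescoping sum, for every horizon, feasible initial condition and choice of minimisers. The global controlled dissipativity hypothesis [5, Assumption 6] is not needed.
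- Asymptotic stability [5, Corollary 13] follows from the same estimate. As in [5], the equilibrium must be interior to the terminal region and the storage function must vanish at the equilibrium.
- The average performance bound [5, Theorem 15] also follows, and it holds with equality.

Section 2 fixes the setting. Section 3 describes the controller and constructs the growing trajectory. Section 4 proves the three results, Section 5 gives two examples, and Section 6 concludes. The proofs use no external result beyond elementary facts about compact sets.

*Notation.* The Euclidean norm is $\|\cdot\|$. A function $\rho:\mathbb R^n\to\mathbb R$ is positive definite if it is continuous, $\rho(0)=0$, and $\rho(y)>0$ for $y\ne0$.

## 2 Preliminaries

### 2.1 Problem description

The plant and its constraints are

$$
x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathbb Z. \tag{1}
$$

Here $\mathbb X\subseteq\mathbb R^n$, $\mathbb U\subseteq\mathbb R^m$, the map $f:\mathbb X\times\mathbb U\to\mathbb X$ is continuous, and $\mathbb Z\subseteq\mathbb X\times\mathbb U$ is compact. The stage cost $\ell:\mathbb Z\to\mathbb R$ is continuous. Among the pairs in $\mathbb Z$ with $x=f(x,u)$, it is assumed to have a unique minimiser $(x^s,u^s)$. We write

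$$
s(x,u)=\ell(x,u)-\ell(x^s,u^s).
$$

### 2.2 Controlled dissipation inequality

**Assumption 1.** The parameter set $\Theta$ is compact, the storage function $\lambda:\Theta\times\mathbb X\to\mathbb R$ is continuous, and $\rho$ is positive definite.

**Definition 1.** A step from $(x,\theta)$ to $(x^+,\theta^+)$ with input $u$ is *admissible* if $(x,u)\in\mathbb Z$, $x^+=f(x,u)$, $\theta,\theta^+\in\Theta$, and

$$
\rho(x-x^s)\le s(x,u)+\lambda(\theta,x)-\lambda(\theta^+,x^+). \tag{2}
$$

Since $\mathbb Z$ is compact, for each $\varepsilon>0$ there is a number $\mu(\varepsilon)>0$ such that

$$
\rho(x-x^s)\ge\mu(\varepsilon)\quad\text{whenever }(x,u)\in\mathbb Z\text{ and }\|x-x^s\|\ge\varepsilon. \tag{3}
$$

## 3 Economic MPC with terminal constraints

### 3.1 Algorithm formulation

Fix a horizon $N\ge1$, a compact terminal region $\mathbb X_f\subseteq\mathbb X$, and a continuous terminal penalty $V_f:\mathbb X_f\to\mathbb R$.

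**Definition 2.** A *plan* $P$ of length $K\ge0$ is a chain of $K$ admissible steps ending in $\mathbb X_f\times\Theta$. If its states are $y_0,\dots,y_K$ and its inputs are $v_0,\dots,v_{K-1}$, its cost is

$$
J(P)=\sum_{k=0}^{K-1}s(y_k,v_k)+V_f(y_K).
$$

A plan of length zero is a pair $(x,\theta)\in\mathbb X_f\times\Theta$, with cost $V_f(x)$.

At time $t$, the controller solves

$$
V_N(\theta_t,x_t)=\min\{J(P): P\text{ is a plan of length }N\text{ from }(x_t,\theta_t)\}. \tag{4}
$$

It executes the first step of a minimiser, which determines $u_t$, $x_{t+1}$ and $\theta_{t+1}$. This is the controller of [5, (10)], with the constant $N\ell(x^s,u^s)$ subtracted from the objective.

Let $\mathcal X_N$ be the set of pairs $(x,\theta)$ for which (4) is feasible. For these pairs the minimum is attained, because $J$ is continuous and the feasible plans form a closed subset of the compact set $\mathbb Z^N\times\mathbb X_f\times\Theta^{N+1}$. A *closed-loop solution* is any sequence generated in this way, with ties broken arbitrarily.

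**Assumption 2.** From every $(x,\theta)\in\mathbb X_f\times\Theta$ there is an admissible step with

$$
x^+\in\mathbb X_f,\qquad s(x,u)+V_f(x^+)\le V_f(x).
$$

Equivalently, *every plan can be prolonged by one step without increasing its cost.*

**Remark 1.** Assumption 2 follows from [5, Assumptions 8 and 9] by taking $u=\kappa_f(x)$, the terminal policy. The first of these gives $(x,u)\in\mathbb Z$ and the two displayed conditions. The second provides $\theta^+\in\Theta$ satisfying (2). As in the proofs of [5], the function $\rho$ in that assumption is understood to be the one used by the controller. Section 5.2 shows that the theorem is false without this convention.

### 3.2 Recursive feasibility

Let $P_t$ consist of the first $t$ closed-loop steps followed by the minimiser chosen at time $t$. The two parts meet at $(x_t,\theta_t)$, so $P_t$ is a plan of length $t+N$ from $(x_0,\theta_0)$.

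**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $(x_0,\theta_0)\in\mathcal X_N$. Then, for every $t\ge0$, problem (4) is feasible and*

$$
J(P_t)\le V_N(\theta_0,x_0). \tag{5}
$$

**Proof.** For $t=0$ this holds by definition. Given $P_t$, prolong it by one step using Assumption 2. The result consists of the first $t+1$ closed-loop steps followed by a plan of length $N$ from $(x_{t+1},\theta_{t+1})$. Hence (4) is feasible at time $t+1$. Replacing these last $N$ steps by the chosen minimiser gives $P_{t+1}$. Neither operation increases the cost. ∎

## 4 Closed-loop analysis and performance

### 4.1 Convergence and stability analysis

By compactness and continuity, the constant

$$
c=\min_{(x,\theta)\in\mathbb X_f\times\Theta}\big[V_f(x)+\lambda(\theta,x)\big]
$$

is finite and attained.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Every closed-loop solution from $(x_0,\theta_0)\in\mathcal X_N$ satisfies*

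$$
\sum_{t=0}^{\infty}\rho(x_t-x^s)\le B(\theta_0,x_0):=V_N(\theta_0,x_0)+\lambda(\theta_0,x_0)-c. \tag{6}
$$

*In particular, $x_t\to x^s$.*

**Proof.** Sum (2) along any plan $P$ from $(x,\theta)$, with states $y_0,\dots,y_K$ and final parameter $\theta'$. The storage terms telescope, leaving

$$
\begin{aligned}
\sum_{k=0}^{K-1}\rho(y_k-x^s)
&\le J(P)+\lambda(\theta,x)-\big[V_f(y_K)+\lambda(\theta',y_K)\big]\\
&\le J(P)+\lambda(\theta,x)-c.
\end{aligned} \tag{7}
$$

Take $P=P_T$. The left side is at least $\sum_{t<T}\rho(x_t-x^s)$, and by (5) the right side is at most $B(\theta_0,x_0)$. Since $T$ is arbitrary, (6) follows. Thus $\rho(x_t-x^s)\to0$, and (3) gives $x_t\to x^s$. ∎

For stability, it remains to show that $B$ is small near $x^s$. This uses two further hypotheses, taken from [5, Assumptions 8 and 12].

**Assumption 3.** The point $x^s$ is interior to $\mathbb X_f$, and $\lambda(\theta,x^s)=0$ for all $\theta\in\Theta$.

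**Corollary 1.** *Under Assumptions 1–3, $x^s$ is asymptotically stable with region of attraction $\mathcal X_N$. More precisely, for each $\varepsilon>0$ there are $\delta>0$ and $T\ge0$ such that every closed-loop solution from $\mathcal X_N$ satisfies:*

*(a) if $\|x_0-x^s\|<\delta$, then $\|x_t-x^s\|<\varepsilon$ for all $t\ge0$;*

*(b) $\|x_t-x^s\|<\varepsilon$ for all $t\ge T$.*

**Proof.** Let $(x_0,\theta_0)\in\mathbb X_f\times\Theta$. Prolonging this plan of length zero $N$ times shows that $(x_0,\theta_0)\in\mathcal X_N$ and $V_N(\theta_0,x_0)\le V_f(x_0)$. By (6), for all $t\ge0$,

$$
\rho(x_t-x^s)\le B(\theta_0,x_0)\le V_f(x_0)+\lambda(\theta_0,x_0)-c. \tag{8}
$$

At a pair attaining $c$ the right side is zero, so (8) with $t=0$ shows that the state of this pair is $x^s$. Hence $c=V_f(x^s)$.

The right side of (8) is therefore zero on $\{x^s\}\times\Theta$. By uniform continuity on $\mathbb X_f\times\Theta$, it tends to zero as $x_0\to x^s$, uniformly in $\theta_0$. Choose $\delta$ so that $\|x_0-x^s\|<\delta$ implies that $x_0\in\mathbb X_f$ and that this side is less than $\mu(\varepsilon)$. Then (3) gives (a).

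For (b), compactness gives a finite upper bound $\bar B$ for $B$ on $\mathcal X_N$. By (3) and (6), the inequality $\|x_t-x^s\|\ge\delta$ holds for at most $T:=\bar B/\mu(\delta)$ indices. It therefore fails at some $t\le T$. Apply (a) to the solution from that time onwards. ∎

**Remark 2.** Up to a constant, $B$ equals the rotated value function of [5], so (6) is also what a summed Lyapunov inequality would give. The saving lies in the derivation. For convergence, [5] uses rotated stage and terminal costs, a rotated terminal inequality, the equivalence of two optimisation problems, and a decrease estimate and lower bound for the rotated value function. For stability, it adds a dynamic programming induction, comparison-function bounds, and a cited result extending a local bound to $\mathcal X_N$.

That route can be shortened by working directly with $V_N+\lambda$; compare [9, (9) and (14)] for a fixed storage function. One must then still track the value function along the closed loop and bound it from below, whereas (6) needs it only at time zero. The larger saving over that variant concerns stability. There, (8) replaces the positive definiteness of the rotated terminal cost, the two-sided bounds on the value function, and the Lyapunov argument [9, Lemmas 7 and 9, Theorem 11]. The idea of testing a terminal inequality at a minimiser, used above to identify $c$, also appears in the proof of [9, Proposition 12].

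### 4.2 Asymptotic performance evaluation

The same two inequalities, (5) and (7), bound the accumulated cost. For fixed storage functions, non-averaged performance bounds were studied in [7].

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every closed-loop solution from $\mathcal X_N$ and every $T\ge1$,*

$$
0\le\sum_{t=0}^{T-1}s(x_t,u_t)+\lambda(\theta_0,x_0)-\lambda(\theta_T,x_T)\le B(\theta_0,x_0). \tag{9}
$$

*Consequently,*

$$
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x_t,u_t)=\ell(x^s,u^s).
$$

**Proof.** Summing (2) over the first $T$ steps gives the lower bound. By (7), the minimiser at time $T$ costs at least $c-\lambda(\theta_T,x_T)$. Together with (5), this gives

$$
\sum_{t=0}^{T-1}s(x_t,u_t)+c-\lambda(\theta_T,x_T)\le J(P_T)\le V_N(\theta_0,x_0),
$$

which is the upper bound. The sequence $\lambda(\theta_T,x_T)$ is bounded by compactness, so dividing (9) by $T$ gives the limit. ∎

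**Remark 3.** Corollary 13 of [5] is phrased for the pair $(x^s,u^s)$, although its proof concerns the state. Under Assumptions 1–3 the inputs can be included as follows.

Consider a sequence of closed-loop solutions whose initial states $x_0$ tend to $x^s$. The proof of Corollary 1 shows that $x_1\to x^s$ and $B(\theta_0,x_0)\to0$. Both storage terms in (9) with $T=1$ then tend to zero, so $s(x_0,u_0)\to0$. Every accumulation point $u$ of the inputs $u_0$ therefore satisfies

$$
(x^s,u)\in\mathbb Z,\qquad f(x^s,u)=x^s,\qquad s(x^s,u)=0.
$$

Uniqueness of the optimal steady state gives $u=u^s$, and compactness gives $u_0\to u^s$. Every tail of a closed-loop solution is again such a solution. Hence $u_t$ is uniformly close to $u^s$ whenever $x_t$ is close enough to $x^s$, and both conclusions of Corollary 1 hold for $(x_t,u_t)$.

## 5 Examples

Both examples use the plant $x^+=u$, with $\mathbb X=\mathbb U=\mathbb X_f=[-1,1]$ and $\mathbb Z=[-1,1]^2$. The horizon is $N=1$, the terminal input is $0$, and $\Theta=[0,1]$. In each case the unique optimal steady state is $(0,0)$.

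### 5.1 Sharpness of the bound and loss of stability

Take

$$
\ell(x,u)=xu,\qquad V_f=0,\qquad \lambda(\theta,x)=\theta+x^2,\qquad \rho(x)=x^2.
$$

The orbit alternating between $1$ and $-1$ has average cost $-1$, so no fixed storage function makes the plant dissipative with supply rate $s$. Constraint (2) reads

$$
\theta^+\le\theta+xu-u^2.
$$

Assumption 2 holds with $u=0$ and $\theta^+=\theta$, and $c=0$.

Let $x_0\in(0,1]$ and $\theta_0=1$. The optimal input is the smallest one satisfying $u^2-x_0u\le1$, namely

$$
u_0=\tfrac12\Big(x_0-\sqrt{x_0^2+4}\Big),
$$

and it forces $\theta_1=0$. When $\theta=0$, admissibility requires $xu\ge u^2$. The unique optimal input is then $0$, and the parameter stays at $0$. Therefore

$$
\sum_{t=0}^\infty\rho(x_t)=x_0^2+u_0^2=x_0u_0+1+x_0^2=B(1,x_0),
$$

so (6) is attained. Moreover, $x_1\to-1$ as $x_0\downarrow0$. The origin is attractive but unstable, so the condition on $\lambda$ in Assumption 3 cannot simply be dropped.

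### 5.2 The terminal step must satisfy the imposed inequality

Take $\ell(x,u)=x^2+u^2$, $V_f(x)=x^2$ and $\lambda=0$. The terminal input satisfies Assumption 2 with $\rho(x)=x^2$. Suppose that the controller instead imposes (2) with $\rho(x)=2x^2$. The constraint becomes $|u|\ge|x|$, which can be met at every state by $u=x$. Thus the plant is strictly controlled dissipative in the sense of [5], and (4) is always feasible. However, $|x_t|$ never decreases, so convergence fails whenever $x_0\ne0$. This justifies the convention in Remark 1.

## 6 Conclusion

For the controller of [5], the terminal conditions allow every plan to be prolonged at no extra cost. The closed-loop past and the current prediction therefore form a plan whose cost never increases. With continuous data and compact constraints, summing the dissipation inequalities along this plan proves convergence and determines the average cost. Under Assumption 3 the resulting bound is small near the equilibrium, which proves asymptotic stability.
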